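\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[numbers]{natbib}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Res}{\mathsf{Restrict}}

\title{A Gram--Schmidt algorithm for Simultaneous Unitary Similarity and Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harikrishna, Rao and Ramakrishnan showed that Simultaneous Unitary Similarity (S.U.S) of two collections of $p$ complex $n\times n$ matrices can be decided, and the unitary found, in $O(pn^4)$ operations. We give a short, self-contained proof by a different deterministic algorithm. As in their count, arithmetic is exact and diagonalizing a $d\times d$ Hermitian matrix costs $O(d^3)$.

The algorithm is the Gram--Schmidt process applied to blocks of vectors, with one added rule: whenever the inner product of two blocks is not a scalar matrix, restrict all blocks to an eigenspace until it is. The resulting coefficients are a canonical form of the collection. The same algorithm solves Simultaneous Unitary Equivalence (S.U.Eq) of $m\times n$ matrices in $O(pm^2n^2)$ operations in the same model.
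\end{abstract}

\section{Introduction}
Recognizing when two collections of matrices represent the same operators in different bases is an old question. See Friedland \cite{Friedland} for arbitrary bases and Shapiro \cite{Shapiro} for orthonormal ones. We consider two orthonormal versions. The S.U.S problem asks for one unitary $U$ with $UA_lU^*=B_l$ for $l=1,\dots,p$. The S.U.Eq problem allows rectangular matrices and asks for unitaries $U,V$ with $UA_lV^*=B_l$. In quantum information, these ask whether a single evolution, or a single pair of local operations, carries one list of states to another \cite{CMS}.

Three approaches are well established. The first compares traces of words in the matrices and their adjoints \cite{Specht,GHS}. The second finds an invertible solution of a linear system and takes its unitary polar factor \cite{CMS}. That argument is short, but it uses randomness or a module isomorphism algorithm such as \cite{BL}, and Gaussian elimination on the system costs $O(pn^6)$. The third repeatedly refines a block partition of the matrices. It includes the canonical forms of Littlewood \cite{Littlewood}, Radjavi \cite{Radjavi} and Sergeichuk \cite{Sergeichuk}, and the approximate test of Allen-Zhu et al.\ \cite{AGLOW}. Kabernik, Pollack and Singh \cite{KPS} refine projections in a related way. Using a refinement guided by a graph, Harikrishna, Rao and Ramakrishnan \cite{HRR} obtained the bounds $O(pn^4)$ for S.U.S and $O(p(m+n)mn^2)$ for S.U.Eq, together with a complete set of invariants.

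We reprove these results in their model of computation: exact arithmetic, with Hermitian diagonalization at cubic cost. For S.U.Eq we obtain $O(pm^2n^2)$, which is within their bound for every $m$ and $n$. The algorithm and its correctness are in Section~\ref{sec:alg}. The operation count is in Section~\ref{sec:cost}, where the main result is Theorem 4. Section~\ref{sec:canon} covers numerical accuracy and canonical features.

The closest earlier methods are that of \cite{HRR} and Littlewood's algorithm as presented in \cite[Section 2.1]{Sergeichuk}. Both partition the whole space into blocks of varying sizes and must record which blocks of the unknown unitary determine one another. In \cite{HRR} this takes a graph, products along its paths and four kinds of refinement. In \cite{Sergeichuk} it takes marked blocks, two normal forms with their stabilizers, and a rule for propagating subdivisions. We keep just \emph{one} eigenspace at each diagonalization and generate the other blocks from it. All current blocks then have the same width and the same unitary ambiguity, so there is nothing to record. Correctness follows from two short inductions, and the bound $O(pn^4)$ from a count of orthonormal vectors.

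The ingredients are not ours. Reducing a unitary ambiguity by passing to eigenspaces is the idea behind \cite{Littlewood,Radjavi,Sergeichuk,HRR}. Generating a basis from a starting vector is Arnoldi's process \cite{Arnoldi}, and comparing matrices in bases generated this way is the standard basis method of Parker's Meat-Axe \cite{Parker}. The Hermitian dilation in Section~\ref{sec:eq} is classical. Our contribution is to shrink the starting space \emph{during} the orthogonalization, which never invalidates the work already done. We have not seen this combination elsewhere.

\section{Algorithms for S.U.S and S.U.Eq problems}
\label{sec:alg}
Exact arithmetic on complex numbers, conjugation, comparison of reals and square roots of positive reals each count as one operation. Finding the eigenvalues and an orthonormal eigenbasis of a $d\times d$ Hermitian matrix counts as $O(d^3)$ operations, as in \cite[Section 3]{HRR}.

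We write $\re M=(M+M^*)/2$ and $\im M=(M-M^*)/2i$. An \emph{isometry} is a matrix with orthonormal columns, and $\ran Q$ is the column space of $Q$.

One algorithm serves both problems. Its input is a list of Hermitian $N\times N$ matrices $H_1,\dots,H_q$ and a subspace $E\subseteq\C^N$. For S.U.S, $E$ is the whole space, and the reader may assume this until Section~\ref{sec:eq}.

\subsection{The simplest case, a single starting vector}
Suppose the collection singles out a unit vector $x_1$, up to phase. Apply each $H_l$ to $x_1$, orthonormalize the results to get $x_2,x_3,\dots$, and treat each new vector in the same way. This yields an invariant subspace with an orthonormal basis. Changing the phase of $x_1$ changes all the $x_h$ by the same factor, so the matrices of the $H_l$ in this basis are unambiguous.

In general we can single out only a subspace. We therefore replace $x_1$ by an $N\times d$ isometry $X_1$, and the phase by a $d\times d$ unitary. Inner products become $d\times d$ matrices. If they are scalar, the process runs as before. If one is not, its eigenspaces single out a smaller starting space, and we continue with that.

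\subsection{Algorithm flow}
The algorithm holds $N\times d$ matrices $X_1,\dots,X_k$, called \emph{blocks}, and a working $N\times d$ matrix $Y$. The common \emph{width} $d\ge1$ is changed by the following subroutine.

\textbf{Definition 1:} $\Res(M)$, for a Hermitian $d\times d$ matrix $M$. Let $\lambda$ be the eigenvalue of $M$ of least multiplicity, taking the largest in case of a tie. Choose an isometry $W$ whose range is the eigenspace of $\lambda$, with $W=I$ if $M$ is scalar. Replace
\[
X_1,\dots,X_k,Y\qquad\text{by}\qquad X_1W,\dots,X_kW,YW,
\]
and return $\lambda$.

The argument of each call below is computed from the current $X_h$ and $Y$.

\begin{tabbing}
\qquad\=\qquad\=\qquad\=\qquad\=\hspace{7.5cm}\=\kill
$Q:=$ the matrix with $N$ rows and no columns\\
\textbf{while} $E\cap(\ran Q)^\perp\ne0$: \>\>\>\>\> (a \emph{round})\\
\> $k:=1$; \ $X_1:=$ an isometry with range $E\cap(\ran Q)^\perp$\\
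\> \textbf{for} $j=1,2,\dots$ as long as $j\le k$, and \textbf{for} $l=1,\dots,q$: \>\>\>\> (a \emph{step})\\
\>\> $Y:=H_lX_j$\\
\>\> \textbf{for} $h=1,\dots,k$:\\
\>\>\> $a:=\Res(\re(X_h^*Y))$\\
\>\>\> $b:=\Res(\im(X_h^*Y))$\\
\>\>\> $c^l_{hj}:=a+ib$; \ $Y:=Y-c^l_{hj}X_h$\\
\>\> $r:=\Res(Y^*Y)$\\
\>\> \textbf{if} $r>0$: \ $k:=k+1$; \ $X_k:=Y/\sqrt r$; \ $c^l_{kj}:=\sqrt r$\\
\> append the columns of $X_1,\dots,X_k$ to $Q$
\end{tabbing}

Each round produces $k\times k$ matrices $C_l=[c^l_{hj}]$, in which unassigned entries are zero. The output is $Q$ together with
\[
F_l=\bigoplus_{\text{rounds}}C_l\otimes I_d\qquad(l=1,\dots,q),
\]
where $k$ and $d$ have their values at the end of each round.

\subsection{The reduced form}
\textbf{Theorem 1:} The algorithm stops, $Q$ is an isometry, and $H_lQ=QF_l$ for all $l$. At every moment the $kd$ columns of the current blocks are orthonormal. If $E=\C^N$, then $Q$ is unitary.

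\textbf{Proof:} Suppose that at the start of a round $Q$ is an isometry whose range is invariant under all $H_l$. This holds for the first round. Since the $H_l$ are Hermitian, $(\ran Q)^\perp$ is invariant too, so it contains every column computed in the round. We claim that
\begin{align}
X_g^*X_h&=\delta_{gh}I &&\text{for } g,h\le k,\label{eq:orth}\\
H_lX_j&=\textstyle\sum_h c^l_{hj}X_h &&\text{for every finished step }(j,l).\label{eq:rel}
\end{align}
Both hold when the round begins.

A call of $\Res$ multiplies all of $X_h$, $H_lX_h$ and $Y$ on the right by one isometry $W$. So it preserves every linear relation with scalar coefficients among these matrices, and every relation $Z_1^*Z_2=cI$ between two of them. It also turns its own argument $M$ into $W^*MW=\lambda I$.

Consider step $(j,l)$. After the two calls for the index $h$ we have $X_h^*Y=c^l_{hj}I$. The subtraction then makes $X_h^*Y=0$, and by \eqref{eq:orth} it keeps $X_g^*Y=0$ for $g<h$. Hence after the last call of the step,
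\[
H_lX_j=Y+\sum_{h\le k}c^l_{hj}X_h,\qquad X_h^*Y=0\quad(h\le k),\qquad Y^*Y=rI.
\]
Either $r=0$ and $Y=0$, or $Y/\sqrt r$ is an isometry orthogonal to all the blocks. In both cases \eqref{eq:orth} and \eqref{eq:rel} hold at the end of the step.

By \eqref{eq:orth} we have $k\le N$, so the round ends. At that point \eqref{eq:rel} reads
\[
H_l\,[X_1\ \cdots\ X_k]=[X_1\ \cdots\ X_k]\,(C_l\otimes I_d).
\]
Thus the new $Q$ is again an isometry with invariant range. It has gained a column, so there are at most $N$ rounds. If $E=\C^N$, the stopping condition says that $Q$ is square. \hfill$\square$

\subsection{Equivalent collections}
We now show that the $F_l$ depend neither on the coordinates nor on the choices of $X_1$ and $W$. Primes refer to a second run of the algorithm.

\textbf{Theorem 2:} Let $T$ be unitary with $TE=E$, and let $H_l'=TH_lT^*$. Then any runs on $(H_l)$ and on $(H'_l)$ have the same rounds, widths and coefficients, so $F'_l=F_l$. Moreover, at the end of each round there is a unitary $G$ with $X'_h=TX_hG$ for all $h$.

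\textbf{Proof:} Follow the two runs side by side. We show that they assign the same scalars, that $\ran Q'=T\ran Q$, and that at each moment there is a unitary $G$ with
\begin{equation}\label{eq:G}
X_h'=TX_hG\quad(h\le k),\qquad Y'=TYG\quad\text{(during a step)}.
\end{equation}
The condition on $Q$ holds initially, and it makes the two runs stop together. When a round starts, $X_1'$ and $TX_1$ are isometries with the same range, which gives \eqref{eq:G}. Applying $H_l$ and $H'_l$, and forming linear combinations with equal coefficients, preserves \eqref{eq:G}.

At a call of $\Res$, \eqref{eq:G} shows that the two arguments satisfy $M'=G^*MG$. So both calls return the same $\lambda$. The isometries $GW'$ and $W$ have the same range, namely the $\lambda$-eigenspace of $M$. Therefore $GW'=W\tilde G$ for a unitary $\tilde G$, and
\[
X_h'W'=TX_hGW'=T(X_hW)\tilde G .
\]
The same holds for $Y$, so \eqref{eq:G} is restored with $\tilde G$ in place of $G$. Finally, \eqref{eq:G} at the end of a round gives $\ran Q'=T\ran Q$ for the enlarged $Q$ and $Q'$. \hfill$\square$

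To solve S.U.S, take $N=n$, $E=\C^n$ and $q=2p$. Run the algorithm on $H_l=\re A_l$, $H_{p+l}=\im A_l$, and again on $H'_l=\re B_l$, $H'_{p+l}=\im B_l$.

\textbf{Corollary 1:} The S.U.S problem has a solution if and only if $F_l=F'_l$ for all $l\le 2p$. In that case $U=Q'Q^*$ is a solution.

\textbf{Proof:} A unitary $U$ is a solution exactly when $UH_lU^*=H'_l$ for all $l\le2p$. If one exists, then $F_l=F'_l$ by Theorem 2. If $F_l=F'_l$, then $Q^*H_lQ=Q'^*H'_lQ'$ by Theorem 1. \hfill$\square$

\subsection{Algorithm for the S.U.Eq problem}
\label{sec:eq}
Let the $A_l$ and $B_l$ be $m\times n$. Taking adjoints if necessary, assume $m\ge n$. Run the algorithm on $\C^m\oplus\C^n$ with $q=p$ and
\[
H_l=\begin{pmatrix}0&A_l\\A_l^*&0\end{pmatrix},\qquad E=0\oplus\C^n .
\]
Every block lies in one of the two summands, which we call its \emph{side}. Indeed, $X_1$ lies in $E$, and $Y=H_lX_j$ starts on the side opposite to $X_j$. For a block $X_h$ on the side of $X_j$ we have $X_h^*Y=0$, so its two calls return $0$ and change nothing. Only blocks on the side of $Y$ are actually subtracted from $Y$, so $Y$ stays on that side.

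The columns of $Q$ in $\C^m$ therefore form an $m\times s$ isometry $P$, for some $s\ge0$. By the stopping condition, those in $\C^n$ form an $n\times n$ unitary $R$. The identity $H_lQ=QF_l$ gives
\[
A_lR=PK_l,
\]
where $K_l$ is the $s\times n$ submatrix of $F_l$ with rows indexed by the columns of $P$ and columns indexed by those of $R$. Define $P',R',s',K'_l$ from the $B_l$ in the same way.

\textbf{Theorem 3:} The S.U.Eq problem has a solution if and only if $s=s'$ and $K_l=K'_l$ for all $l$. In that case $V=R'R^*$, together with any unitary $U$ satisfying $UP=P'$, is a solution.

\textbf{Proof:} If $(U,V)$ is a solution, apply Theorem 2 with $T=U\oplus V$. It gives $F_l=F'_l$ and shows that corresponding blocks are on the same side. Hence $s=s'$ and $K_l=K'_l$. Conversely, if these equalities hold, then a unitary $U$ with $UP=P'$ exists, and
\[
UA_lV^*=UA_lRR'^*=UPK_lR'^*=P'K'_lR'^*=B_l. \tag*{$\square$}
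\]

\section{Computational Complexity}
\label{sec:cost}
\textbf{Theorem 4:} Assume exact arithmetic, with $d\times d$ Hermitian diagonalization at cost $O(d^3)$. The algorithms above decide, and solve when a solution exists,
\begin{enumerate}
\item the S.U.S problem for $p$ pairs of $n\times n$ matrices in $O(pn^4)$ operations;
\item the S.U.Eq problem for $p$ pairs of $m\times n$ matrices in $O(pm^2n^2)$ operations.
\end{enumerate}

\textbf{Proof of 1:} Every block contributes a column to $Q$. So there are at most $N$ blocks in the whole run, and at most $qN$ steps.

Let $k$ and $d$ have their values at the start of a step, so that $kd\le N$. Forming $Y$ costs $O(N^2d)$. The step makes $2k+1$ calls. Each forms and diagonalizes a matrix of order at most $d$ and multiplies $k+1$ matrices by $W$, at cost $O(kNd^2)=O(N^2d)$. The step therefore costs $O(kN^2d)=O(N^3)$.

Choosing $X_1$ by Gram--Schmidt costs $O(N^3)$ in each of at most $N$ rounds. The total is $O(qN^4)$, which also covers comparing the outputs and forming $Q'Q^*$. Now put $N=n$ and $q=2p$.

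\textbf{Proof of 2:} The count above gives $O(p(m+n)^4)$, which is enough when $m$ and $n$ are comparable. For general $m\ge n$, store each block with only the $m$ or $n$ rows of its side, and skip the calls that pair opposite sides. There are at most $n$ rounds, and $d\le n$ throughout. Choosing the blocks $X_1$ costs $O(n^4)$ in all. Three costs remain.

\emph{Steps, apart from multiplications by $W$.} Let $X_j$ have $u$ rows and $Y$ have $v$ rows, so that $uv=mn$ and $n\le v\le m$. Forming $Y$ costs $O(mnd)$. At most $v/d$ blocks are on the side of $Y$, so there are $O(v/d)$ calls, each costing $O(vd^2)$. The step thus costs $O(vmn)$. At most $pu$ steps start from that side of dimension $u$, so together they cost $O(pm^2n^2)$.

\emph{Multiplications by $W$.} These are needed only when $M$ is not scalar. The new width $d'$ is then at most $d/2$, because $\lambda$ has least multiplicity. The multiplications cost $O(kmdd')=O(m^2d')$, since $kd\le2m$. The values $d'$ in one round sum to at most $n$, so the total is $O(m^2n^2)$.

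\emph{Forming $U$ and $V$.} Each block in $\C^n$ creates at most $p$ blocks in $\C^m$, so $s\le pn$. Householder QR factorization writes $P$ as the first $s$ columns of a unitary $Z$ that is a product of at most $s$ reflections and a diagonal matrix. Obtain $Z'$ from $P'$ likewise. Applying these factors one at a time gives $U=Z'Z^*$ in $O(m^2(s+1))=O(pm^2n)$ operations. Forming $V$ costs $O(n^3)$. \hfill$\square$

\section{Numerical Accuracy, Canonical Features}
\label{sec:canon}
\subsection{Numerical accuracy}
Like the algorithm of \cite{HRR}, ours branches on exact equalities, here the multiplicities of eigenvalues and the test $r>0$. Theorem 4 counts exact operations and makes no claim about rounding errors or bit complexity. For an approximate version of S.U.Eq, see \cite{AGLOW}.

\subsection{Canonical features}
The algorithm processes one collection at a time, so it also classifies collections. For S.U.S, put
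\[
\widehat A_l=F_l+iF_{p+l}=Q^*A_lQ .
\]
By Theorem 1 the collection $(\widehat A_l)$ lies in the class of $(A_l)$, and by Theorem 2 it depends only on that class. It is therefore a canonical form, and its entries are a complete set of invariants. For S.U.Eq with $m\ge n$, Theorem 3 shows that the matrices $K_l$, each extended by $m-s$ zero rows, are a canonical form. Both forms are computed within the bounds of Theorem 4.

\section{Conclusion}
Block Gram--Schmidt with restriction to eigenspaces decides S.U.S and S.U.Eq, finds the unitaries, and gives canonical forms. In exact arithmetic with cubic-cost Hermitian diagonalization, it takes $O(pn^4)$ and $O(pm^2n^2)$ operations respectively. The proof rests on two properties of restriction: it preserves every relation already found, and it commutes with unitary changes of coordinates.

\end{document}
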